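# A Sharp Threshold for the Consistency of Power-Expected-Posterior Priors in Misspecified Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffuse-reference and concentrated-reference power-expected-posterior (PEP) priors are known to give consistent variable selection in correctly specified normal regression of fixed dimension. We extend this result to non-normal, heteroscedastic errors and to exponentially many independent irrelevant covariates, and we locate the point at which it fails. Let the errors have skewness $h\neq0$ and the irrelevant covariates skewness $\kappa\neq0$. For both priors the critical number of covariates $p^*$ is given by $(\log p^*)^3=n(\log n)^2/(2\kappa^2h^2)$. If $\log p/\log p^*\to r<1$, the posterior probability of the true model tends to one. If $r>1$, it tends to zero. When the model space is large enough, the posterior then selects about $n\log r/(2\log p)$ spurious covariates and underestimates the error variance by the factor $r$. Analogous thresholds hold when the first non-normal cumulant of the covariates has higher order.

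## 1 Introduction

### 1.1 Prelude

This paper concerns Bayesian variable selection with a normal linear working model, $n$ responses $\mathbf y$ and $p$ candidate covariates. A model $M_\ell$ keeps the intercept and $p_\ell$ covariates, collected in $\mathbf X_\ell$, and postulates

$$\mathbf Y\mid\boldsymbol\beta_\ell,\sigma^2,M_\ell\sim N_n(\mathbf X_\ell\boldsymbol\beta_\ell,\sigma^2\mathbf I_n).$$

We identify a model with its set of covariates. Its marginal likelihood is $\mathfrak m_\ell(\mathbf y)$, and its posterior probability is

$$\pi(M_\ell\mid\mathbf y)=\Big(\sum_{\ell'}PO_{\ell',\ell}\Big)^{-1},\qquad PO_{\ell',\ell}=\frac{\mathfrak m_{\ell'}(\mathbf y)\,\pi(M_{\ell'})}{\mathfrak m_\ell(\mathbf y)\,\pi(M_\ell)}.\tag{1.1}$$

On the model space we use the default beta-binomial prior (Scott and Berger, 2010),

$$\pi(M_\ell)\propto\binom{p}{p_\ell}^{-1}.\tag{1.2}$$

Since $p$ may exceed $n$, this prior is restricted to models of full rank with $p_\ell\le\bar p$. The procedure is *consistent* if the posterior probability of the true model tends to one in probability.

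### 1.2 Motivation

PEP priors (Fouskakis, Ntzoufras and Draper, 2015) are objective priors built from down-weighted imaginary data. Fouskakis, Ntzoufras and Perrakis (2018) proposed a diffuse-reference (DR) and a concentrated-reference (CR) version. Fouskakis, Ntzoufras and Perrakis (2020), henceforth FNP, showed that both are consistent in normal regression when the dimension is fixed and the working model is correct, which is the *M-closed* case. They examined misspecified errors (the *M-open* case) and growing $p$ by simulation, found the procedures robust, and left the theory open.

More is known for related procedures. Shang and Clayton (2011), Moreno, Girón and Casella (2015) and Rossell (2022) treat growing dimension with normal errors. Chen and Chen (2008) and Luo and Chen (2013) do so for the extended BIC. For sub-Gaussian errors, Szulc (2014) inflates the penalty, while Rossell et al. (2024) impose conditions involving the prior and the sub-Gaussian constant. Rossell and Rubio (2018) and Hadj-Amar and Jewson (2026) compare fixed models under misspecification. Grünwald and van Ommen (2017) show empirically that misspecification can lead to large models. These results do not identify the dimension at which a default procedure ceases to tolerate non-normal errors.

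The closest probabilistic work concerns spurious correlations. Shao and Zhou (2014) found that skewness enters the law of the largest pairwise sample correlation when $\log p$ reaches order $n^{1/3}$. For the best fit by $k$ independent irrelevant covariates, Fan, Shao and Zhou (2018) give a Gaussian approximation when $k\log(pn)=o(n^{1/7})$. The sum in (1.1) requires the non-Gaussian correction for all $k$ up to order $n/\log p$.

We compute this correction and obtain, for both PEP variants:

- M-open consistency with exponentially many covariates, under finitely many error moments;
- the threshold for consistency, including its constant, and the exact polynomial rate below it;
- the limiting model size and error variance above the threshold.

To our knowledge, the threshold and the behaviour above it are new also for the unit-information $g$-prior.

Section 2 describes the priors and the assumptions. Section 3 contains the main result, Section 4 gives examples, and Section 5 discusses its scope. The longer derivations are in the Appendix.

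## 2 Background Information

### 2.1 The two PEP variants

We use the defaults of FNP. The imaginary design equals the observed one, the power parameter is $\delta=n$, the baseline is a $g$-prior with $g_0=n^2$, the reference model is the null model $M_0$, and $\pi(\sigma^2)\propto\sigma^{-2}$. Let $w=g_0/(g_0+\delta)$ and let $\mathbf H_\ell$ be the hat matrix of $M_\ell$. Given $\sigma^2$, the PEP prior is the marginal law of $\boldsymbol\beta_\ell$ in

$$\begin{aligned}\boldsymbol\beta_\ell\mid\mathbf y^*&\sim N\big(w(\mathbf X_\ell^T\mathbf X_\ell)^{-1}\mathbf X_\ell^T\mathbf y^*,\ w\delta\sigma^2(\mathbf X_\ell^T\mathbf X_\ell)^{-1}\big),\\ \mathbf y^*&\sim N_n\big(\mathbf 0,\ \sigma^2(\delta_0\mathbf I_n+g_0\mathbf H_0)\big),\end{aligned}\tag{2.1}$$

where $\delta_0=\delta$ for DR-PEP and $\delta_0=1$ for CR-PEP.

### 2.2 The M-open setting

Fix integers $q\ge1$ and $m\ge3$, and let $p=p_n\ge\max(q,2)$. The first $q$ covariates form the *core*, with fixed or random values $\mathbf x_i\in\mathbb R^q$. The other $N=p-q$ are *noise covariates*.

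**(A1)** $Y_i=\beta_0^\circ+\mathbf x_i^T\boldsymbol\beta^\circ+\varepsilon_i$ with fixed coefficients, and $\sum_i\varepsilon_i$ and $\sum_i\mathbf x_i\varepsilon_i$ are $O_P(\sqrt n)$. There is a random vector $(\mathbf x,\varepsilon)$, with finite $m$th moments and non-singular covariance matrix, such that
$$n^{-1}\sum_i\chi(\mathbf x_i,\varepsilon_i)\to E\chi(\mathbf x,\varepsilon)$$
in probability for every continuous $\chi$ bounded in modulus by a multiple of $1+\|\cdot\|^m$.

**(A2)** The values $z_{ij}$ of the noise covariates are independent copies of a sub-Gaussian variable $Z$ with mean 0 and variance 1. They are independent of the core and the errors. The cumulants of $Z$ of orders $3,\dots,m-1$ vanish.

**(A3)** $\log p\le n^{1-a}$ for some $a\in(0,1)$, and $|T|<\bar p=O(n/\log p)$, where $T$ is the support of $\boldsymbol\beta^\circ$.

The true model is $M_T$, and we write $\sigma_0^2=\operatorname{Var}\varepsilon$.

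Assumption (A1) holds for any i.i.d. sample $(Y_i,\mathbf x_i)$ with $\max(m,4)$ moments and non-singular covariance matrix, on taking the coefficients of the best linear predictor. It therefore allows correlated core covariates, heteroscedasticity and a non-linear mean. For i.i.d. errors independent of the core, $m$ moments suffice. In (A2), $Z$ may be discrete, and the cumulant condition is empty when $m=3$.

Let $\kappa$ be the $m$th cumulant of $Z$, and let $h=E\,\mathrm{He}_m(\varepsilon/\sigma_0)$, where $\mathrm{He}_m$ is the probabilists' Hermite polynomial. For $m=3$ these are the two skewness coefficients, and for $m=4$ the two excess kurtoses. Put

$$\Gamma=\begin{cases}|\kappa h|,&m\text{ odd},\\ \max(\kappa h,0),&m\text{ even},\end{cases}\qquad \lambda_n=\frac{(2\log p)^{m/2}}{n^{m/2-1}\log n},\qquad \vartheta_n=\frac{\Gamma\lambda_n}{(m-1)!}.\tag{2.2}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. "With high probability" means with probability tending to one.

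## 3 Properties of PEP variants in misspecified regression

### 3.1 Marginal likelihood

By (2.1), the prior predictive law of $\mathbf Y$ given $\sigma^2$ is centred normal with covariance
$$\sigma^2\{\mathbf I_n+g(\mathbf H_\ell-\mathbf H_0)+g_1\mathbf H_0\},\qquad g=w\delta+w^2\delta_0,\quad g_1=g+w^2g_0.$$
Let $\mathrm{RSS}_\ell$ be the residual sum of squares of $M_\ell$. Integrating out $\sigma^2$ gives

$$\mathfrak m_\ell(\mathbf y)\propto(1+g)^{-p_\ell/2}(\mathrm{RSS}_\ell+\tau)^{-n/2},\qquad \tau=\frac1g\Big(\mathrm{RSS}_0+\frac{1+g}{1+g_1}\,n\bar y^2\Big).\tag{3.1}$$

Here $g=n^2(2n+1)/(n+1)^2$ for DR-PEP and $g=n^2(n+2)/(n+1)^2$ for CR-PEP. In both cases $n\le1+g\le3n$ and $0\le\tau\le\|\mathbf y\|^2/g=O_P(1)$. The same calculation gives

$$\sigma^2\mid M_\ell,\mathbf y\sim IG\Big(\frac n2,\ \frac{g(\mathrm{RSS}_\ell+\tau)}{2(1+g)}\Big).\tag{3.2}$$

### 3.2 Evidence contributed by the noise covariates

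Fix a subset $S$ of the core and let $\bar k=\min(N,\bar p-|S|)$. Then $\bar k\log p=O(n)$. Considering $p\le\sqrt n$ and $p>\sqrt n$ separately also shows that $\bar k=o(n)$.

For a set $A$ of noise covariates, put $s_A^2=\mathrm{RSS}_{S\cup A}/\mathrm{RSS}_S$. For $1\le k\le\bar k$ and $x\in(0,\infty]$, define

$$Q_k(x)=n^{-k/2}\binom Nk^{-1}\sum_{|A|=k}s_A^{-n}\,\mathbf 1\{s_A^2\ge e^{-x}\},\qquad Q_k=Q_k(\infty).$$

We need three estimates, all under (A1)–(A3). The first holds for every $S$. With high probability, all models $S\cup A$ with $|A|\le\bar k$ have full rank, and for a constant $c_0>0$,

$$\min_{|A|\le\bar k}s_A\ge c_0,\qquad\max_{k\le\bar k}Q_k\le e^{o(n)}.\tag{3.3}$$

For the other two, let $S\supseteq T$. Say that a sequence $L=L_n$ has *index* $\vartheta\in[0,\infty)$ if $L\to\infty$, $L=o(n)$ and

$$\frac{\Gamma\,nL^{-m/2}}{(m-1)!\,\log n}\to\vartheta.$$

When $\kappa h=0$ we also require $nL^{-m/2}=O(\log n)$. A positive index forces $L=n^{2/m+o(1)}$. Write

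$$\Psi(x)=\vartheta\int_0^xe^{-mt/2}\,dt.$$

Suppose that $L$ has index $\vartheta$ and $\log p\le n/(2L)$. Then, for fixed $x\in(0,\infty]$ and $\eta>0$, with high probability

$$Q_k(x)\le L^{-k/2}\,n^{L\Psi(x\wedge(k/L))/m+\eta k}+e^{-\sqrt n}\qquad\text{for all }1\le k\le\bar k.\tag{3.4}$$

Conversely, suppose that $L$ has index $\vartheta>0$ and $\log p\ge n/(2L)$. Then, for fixed $\eta>0$ and any deterministic sequence $1\le k\le\bar k$, with high probability

$$Q_k\ge L^{-k/2}\,n^{L\Psi(k/L)/m-\eta k}.\tag{3.5}$$

Equations (3.3) and (3.4) are derived in Appendix B, and (3.5) in Appendix C. For $L=n/(2\log p)$ the two bounds match. Each noise covariate costs a factor $L^{-1/2}$ and earns a reward for fitting the non-normal shape of the errors. The first reward is about $n^{\vartheta/m}$, and later ones are smaller.

To pass to posterior odds, note that under (1.2) the total prior odds of the models $S\cup A$ with $|A|=k$, against $S$, equal
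$$\binom{|S|+k}{k}\binom Nk\Big/\binom{p-|S|}{k}.$$
This is at most $(k+1)^q$. It is at least $1/2$ when $p\ge n^2$ and $n$ is large. Hence (3.1) and (3.3) give

$$3^{-k}e^{-O_P(1)}\,Q_k\le\sum_{|A|=k}PO_{S\cup A,S}\le(k+1)^qQ_k,\tag{3.6}$$

where the lower bound assumes $p\ge n^2$. If the sum is restricted to $s_A^2\ge e^{-x}$, the upper bound holds with $Q_k(x)$.

### 3.3 Model selection consistency

**Theorem.** *Assume (A1)–(A3) and $\vartheta_n\to\vartheta\in[0,\infty]$. If $\kappa h=0$, assume also that $\lambda_n=O(1)$. The following hold under both the DR-PEP and the CR-PEP prior.*

*(a) If $\vartheta<1$, the procedure is consistent, and*
$$1-\pi(M_T\mid\mathbf y)\le\Big(\frac{\log p}{n}\Big)^{1/2}n^{\vartheta/m+o_P(1)}.$$
*If $0<\vartheta<1$, this rate is exact: $1-\pi(M_T\mid\mathbf y)=n^{-(1-\vartheta)/m+o_P(1)}$.*

*(b) If $\vartheta>1$, then $\pi(M_T\mid\mathbf y)\to0$ in probability.*

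*(c) If $1<\vartheta<\infty$ and $\liminf\bar p\log p/n>(\log\vartheta)/m$, then*
$$-\log\pi(M_T\mid\mathbf y)=\{\vartheta-1-\log\vartheta+o_P(1)\}\,\frac{n\log n}{m^2\log p}.$$
*Moreover, for every $\eta>0$, in probability,*
$$\pi\Big(\Big|\frac{p_\ell\log p}{n}-\frac{\log\vartheta}{m}\Big|<\eta,\ \ \big|\sigma^2-\sigma_0^2\vartheta^{-2/m}\big|<\eta\ \Big|\ \mathbf y\Big)\to1.$$

When $\Gamma>0$, the critical dimension $p^*$ is therefore given by

$$\log p^*=\frac12\Big\{\frac{(m-1)!}{\Gamma}\Big\}^{2/m}n^{1-2/m}(\log n)^{2/m},\tag{3.7}$$

and $\vartheta_n=(\log p/\log p^*)^{m/2}$. In terms of $r=\lim\log p/\log p^*$, the posterior limits in (c) have the same form for every $m$. The model size is asymptotic to $n\log r/(2\log p)$, and the error variance tends to $\sigma_0^2/r$.

The rest of this section proves the theorem.

#### 3.3.1 Models formed from the core

Let $\Omega_S=\sum_{A\ne\emptyset}PO_{S\cup A,S}$. By (1.1),

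$$\pi(M_T\mid\mathbf y)^{-1}=\sum_SPO_{S,T}(1+\Omega_S),\tag{3.8}$$

where the sum has at most $2^q$ terms.

If $S\not\supseteq T$, (A1) shows that $\mathrm{RSS}_S/\mathrm{RSS}_T$ has a limit greater than one. The prior odds are at most $p^q=e^{o(n)}$, and $\Omega_S\le e^{o(n)}$ by (3.3) and (3.6). These terms of (3.8) are thus at most $e^{-cn}$ with high probability.

If $S\supsetneq T$, then $\mathrm{RSS}_T-\mathrm{RSS}_S\le\boldsymbol\varepsilon^T\mathbf H_S\boldsymbol\varepsilon=O_P(1)$ and $\mathrm{RSS}_S/n\to\sigma_0^2$. The prior odds are bounded, so $PO_{S,T}=O_P(n^{-1/2})$.

When $p=q$, these two observations use only second moments and recover the consistency result of FNP.

#### 3.3.2 Below the threshold

Take $L=n/\{2\log(p\vee n)\}$, which has index $\vartheta$, and put $r_n=L^{-1/2}n^{\vartheta/m+\eta}$. If $\vartheta<1$ and $\eta$ is small, then $r_n\le n^{-c}$. This follows from (A3) when $\vartheta=0$, and from $L=n^{2/m+o(1)}$ otherwise.

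Since $L\Psi(k/L)\le\vartheta k$, equations (3.4) and (3.6) give, for $S\supseteq T$ and with high probability,
$$\Omega_S\le\sum_{k=1}^{\bar k}(k+1)^q\big(r_n^k+e^{-\sqrt n}\big)=O(r_n).$$
Together with Section 3.3.1, this proves consistency and the upper bound in (a).

If $0<\vartheta<\infty$, then $p\ge n^2$ eventually. Taking $k=1$ in (3.5) and (3.6) gives

$$\Omega_T\ge n^{(\vartheta-1)/m+o_P(1)}.\tag{3.9}$$

This completes (a).

#### 3.3.3 Above the threshold

For $1<\vartheta<\infty$, part (b) follows from (3.8) and (3.9). For $\vartheta=\infty$, take instead a sequence $L$ of index 2. It satisfies $\log p\ge n/(2L)$ eventually, so the same argument applies.

For (c), let $L=n/(2\log p)$ and $\Phi(x)=\Psi(x)-x$. This function is strictly concave. Its maximiser is $x^*=(2/m)\log\vartheta$, and
$$\Phi(x^*)=\frac2m(\vartheta-1-\log\vartheta)>0.$$
The condition on $\bar p$ makes $k=\lfloor x^*L\rfloor$ available. Also, $\bar k=O(L)$ and $L^{-k/2}=n^{-k/m+o(k)}$. Thus (3.4)–(3.6) and (3.8) give

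$$-\log\pi(M_T\mid\mathbf y)=\frac{L\log n}{m}\{\Phi(x^*)+o_P(1)\},\tag{3.10}$$

which is the first assertion.

Now fix a small $\eta>0$ and consider two classes of models $S\cup A$ with $S\supseteq T$ and $|A|=k$.

- In the first class, $|k/L-x^*|\ge\eta$. Here $\Phi(k/L)$ is bounded away from $\Phi(x^*)$.
- In the second class, $s_A^2\ge e^{-x}$ with $x=x^*-\eta$. Here $\Psi(x\wedge(k/L))-k/L\le\Phi(x)<\Phi(x^*)$.

By (3.4), (3.6) and (3.10), both classes have vanishing posterior probability. Furthermore, (3.3) implies $s_A^{-n}\le p^kn^{k/2}e^{o(n)}$, so $-\log s_A^2\le k/L+o(1)$ for every $A$.

The posterior therefore concentrates on $k/L=x^*+o(1)$ and $\mathrm{RSS}_\ell/n=\sigma_0^2e^{-x^*}+o(1)$. The statement about $\sigma^2$ follows from (3.2). $\square$

## 4 Illustrations

### 4.1 Normal covariates

The simulations of FNP use normal covariates with normal, Laplace, two-piece normal or heteroscedastic errors. With $q=p=10$, part (a) covers all four error laws, for both their independent and their correlated design.

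Now add independent normal noise covariates. Then $\kappa=0$ for every $m$, and these errors have all moments. Taking $m\ge\max(3,2/a)$ gives consistency throughout (A3). This includes their independent design with $p=\lceil n^{0.4}\rceil$. Their equicorrelated design with growing $p$ is outside (A2).

### 4.2 Skewed covariates

Let the noise covariates be standardised indicators with success probability $0.1$, so that $\kappa=8/3$. Let the errors be centred exponential, so that $h=2$. Equation (3.7) with $m=3$ gives
$$\log p^*=\tfrac18\{9n(\log n)^2\}^{1/3}.$$
If $\log p\sim2\log p^*$ and $\bar p\sim n/\log p$, the posterior of $\sigma^2$ concentrates at half the true value. This happens although the errors are i.i.d. and the mean is correctly specified.

### 4.3 Symmetric covariates

Let $Z=\pm1$ with equal probabilities, so that $m=4$ and $\kappa=-2$. Uniform errors have $h=-6/5$, and the threshold is $\log p^*=(5n\log n/8)^{1/2}$. Laplace errors have $h=3$, so $\Gamma=0$ and consistency holds throughout (A3). In this design, bounded errors cause a failure that the heavier-tailed errors do not.

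## 5 Discussion

The consistency of the two PEP variants extends well beyond fixed dimension and normal errors. Where it ends is determined by a product of two measures of non-normality, one for the errors and one for the covariates. The larger dispersion of DR-PEP changes the posterior odds by a bounded factor per covariate, which does not move the threshold.

The conclusions about models use only (3.1), with $n\le1+g\le3n$ and $0\le\tau=O_P(1)$. They therefore apply to the normalised extended BIC with parameter one. They also apply to the unit-information $g$-prior with a flat prior on the intercept, because by (3.3) changing the exponent $n/2$ to $(n-1)/2$ alters the odds by bounded factors. Fan, Guo and Hao (2012) showed that spurious covariates bias variance estimates downwards. Part (c) gives the exact size of this effect for a posterior that already adjusts for multiplicity.

As in FNP, the true model is fixed here, and in addition the noise covariates are independent. The theorem thus does not contain the results for general designs and growing true models cited in Section 1.2. It leaves open the critical case $\vartheta=1$, the case $\kappa h=0$ with $\lambda_n\to\infty$, and the behaviour of the posterior mode above the threshold.

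# Appendix

The convergence in (A1) is convergence in the Wasserstein metric of order $m$, and the noise covariates are independent of the other data. It therefore suffices to prove (3.3)–(3.5) for deterministic core data and errors along which this convergence holds.

Fix $S$. Let $\mathbf W$, with rows $\mathbf w_i^T$, be a basis of the column space of $\mathbf X_S$. Let $\mathbf e$ be the residual vector of $M_S$. Normalise them so that $[\mathbf e,\mathbf W]^T[\mathbf e,\mathbf W]=n\mathbf I$. Then $n^{-1}\sum_i\|\mathbf w_i\|^m=O(1)$, and the empirical law of the $e_i$ converges in the same metric. In particular, $|e_i|^m$ is uniformly integrable under these laws. If $S\supseteq T$, the limit is the law of $\varepsilon/\sigma_0$.

With $\mathbf Z_A$ denoting the columns indexed by $A$,
$$ns_A^2=\min_{\alpha,\beta}\|\mathbf e-\mathbf W\alpha-\mathbf Z_A\beta\|^2.$$
Call the minimiser $(\hat\alpha,\hat\beta)$.

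We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $G$ for an independent standard normal variable. We use Lindeberg's bound: for independent copies $Z_j$ of $Z$ and $\chi$ with bounded third derivative,
$$\Big|E\chi\Big(\sum_jb_jZ_j\Big)-E\chi(\|b\|G)\Big|\le C\|\chi'''\|_\infty\sum_j|b_j|^3.$$

## A Preliminary estimates

### A.1 Singular values

There is $c_0>0$ such that, with high probability, for every $|A|\le\bar k$,

$$\text{all singular values of }n^{-1/2}[\mathbf e,\mathbf W,\mathbf Z_A]\text{ lie in }[c_0,1/c_0].\tag{A.1}$$

The proof uses the division into compressible and incompressible vectors, as in Rudelson and Vershynin (2008).

There are at most $e^{C_1n}$ sets $A$. For each, $1/4$-nets of the two unit spheres give $P(\|\mathbf Z_A\|>t\sqrt n)\le2\cdot9^{n+\bar k}e^{-ct^2n}$. So, with high probability, all singular values are at most some $C_2\ge1$. Since $\log p=o(n)$, Bernstein's inequality also shows that all normalised inner products of columns differ from the entries of the identity by $o_P(1)$, uniformly.

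Fix a small $\xi>0$. Given a unit vector, let $\beta''$ be its part on those noise coordinates whose modulus is at most $\xi$. The remaining part has boundedly many non-zero coordinates. If $\|\beta''\|\le1/(4C_2)$, the image of the vector therefore has norm at least $\frac34(1-o(1))-\frac14\ge\frac13$.

Otherwise, condition on the other columns and apply the Berry–Esseen theorem. The coordinates of the image are independent, and each lies in $[-\xi/\sqrt n,\xi/\sqrt n]$ with probability at most $C\xi$. An image of norm at most $\xi/2$ has at least $n/2$ such coordinates. This has probability at most $2^n(C\xi)^{n/2}\le e^{-(C_1+1)n}$ for small $\xi$.

A $\xi/(4C_2)$-net of the unit sphere has $e^{o(n)}$ points. A union bound over the nets and the sets $A$ gives the lower bound $\xi/4$ on all singular values. This proves (A.1).

Since $s_A\le1$, (A.1) implies $s_A\ge c_0$ and $\|(\hat\alpha,\hat\beta)\|\le1/c_0$.

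### A.2 A global density expansion

Let $b\in\mathbb R^k$, with $\varsigma^2=1-\|b\|^2$ bounded below by a positive constant. Let $f$ be the density of $\sum_jb_jZ_j+\varsigma G$, and put $\rho=\sum_j|b_j|^m\le\|b\|_\infty$. With constants independent of $k$ and $b$,

$$\Big|\log\frac{f(t)}{\phi(t)}\Big|\le C\rho(1+|t|^m)\qquad\text{for all }t.\tag{A.2}$$

Moreover, uniformly for bounded $t$ as $\|b\|_\infty\to0$,

$$\log\frac{f(t)}{\phi(t)}=\frac{\kappa}{m!}\mathrm{He}_m(t)\sum_jb_j^m+o(\rho).\tag{A.3}$$

To prove these, let $R(\zeta)=e^{-\zeta^2/2}Ee^{\zeta Z}$ for complex $\zeta$. By (A2), $|R(\zeta)|\le e^{C|\zeta|^2}$, and $R(\zeta)=1+\kappa\zeta^m/m!+O(|\zeta|^{m+1})$ on bounded sets. For real $t$ and $u$ we have
$$|R(\zeta)-1|\le e^{C|\zeta|^m}-1,\qquad|\log R(t)|\le C|t|^m,\qquad|R(t+iu)|\le R(t)e^{u^2/2}.$$
Put $\Pi(\zeta)=\prod_jR(b_j\zeta)$. The moment generating function of $f$ is $e^{\zeta^2/2}\Pi(\zeta)$. Inverting it along $\operatorname{Re}\zeta=t$ gives

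$$\frac{f(t)}{\phi(t)}=E\,\Pi(t+iG),\qquad|\Pi(t+iu)|\le e^{C\rho|t|^m+(1-\varsigma^2)u^2/2}.\tag{A.4}$$

Let $\Delta=\rho(1+|t|^m)$, and suppose first that $\Delta\le1$. The region $|G|>\rho^{-1/m}$ contributes $O(\rho^2)$ to the expectation. On its complement, $\zeta=t+iG$ satisfies $\rho|\zeta|^m\le C$. There $|\Pi(\zeta)-1|\le C\rho|\zeta|^m$ and
$$\Pi(\zeta)=1+\frac{\kappa\zeta^m}{m!}\sum_jb_j^m+O\big(\rho\|b\|_\infty|\zeta|^{m+1}+\rho^2|\zeta|^{2m}\big).$$
Since $E(t+iG)^m=\mathrm{He}_m(t)$, we obtain (A.3). We also obtain $f/\phi=1+O(\Delta)$, which proves (A.2) when $\Delta$ is below a small constant.

For the remaining values of $\Delta$, it is enough to show that $|\log(f/\phi)|\le C+C\rho|t|^m$. The upper bound on $f/\phi$ follows from (A.4).

For the lower bound, let $\tilde E$ denote expectation when the law of each $Z_j$ is tilted by $e^{tb_jZ_j}$. Completing the square gives

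$$\frac{f(t)}{\phi(t)}=\frac{\Pi(t)}{\varsigma}\,\tilde E\exp\Big\{-\frac{(\sum_jb_jZ_j-\|b\|^2t)^2}{2\varsigma^2}\Big\}.\tag{A.5}$$

Under a tilt $e^{yZ}$, Jensen's and the Cauchy–Schwarz inequalities give $\exp(c\tilde EZ^2)\le Ee^{cZ^2+yZ}\le Ce^{Cy^2}$. Hence $\tilde EZ^2\le C(1+y^2)$. Also $\tilde EZ-y=O(|y|^{m-1})$ near zero. Together these give $|\tilde EZ-y|\le C|y|^{m/2}$ for all $y$. Splitting into variance and squared bias,
$$\tilde E\Big(\sum_jb_jZ_j-\|b\|^2t\Big)^2\le C\sum_jb_j^2(1+b_j^2t^2)+C\|b\|^2\rho|t|^m\le C+C\rho|t|^m.$$
Jensen's inequality in (A.5) now completes the proof of (A.2).

### A.3 Moments of a conditional likelihood ratio

For $B\subseteq\{1,\dots,k\}$, put
$$U=\sum_{j\in B}b_jZ_j,\qquad u=\sum_{j\in B}b_j^2,\qquad x_B=-\log(1-u).$$
Let $\tilde f$ be the density of $\sum_{j\notin B}b_jZ_j+\varsigma G$, so that $f(t)=E\tilde f(t-U)$. For fixed $0<|\nu|\le1/2$, define
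$$K_B(t)=E\big[\{\tilde f(t-U)/f(t)\}^{1+\nu}\big].$$
We claim that

$$\log K_B(t)\le Cu(1+t^2)\qquad\text{for all }t.\tag{A.6}$$

We also claim that, uniformly in $B$ and bounded $t$ as $\|b\|_\infty\to0$,

$$\log K_B(t)=\frac{\nu x_B}2-\frac12\log(1+\nu u)+\frac{\nu(1+\nu)ut^2}{2(1+\nu u)}+o(u).\tag{A.7}$$

For $\nu<0$, (A.6) follows from $K_B\le1$. For $\nu>0$ and $u$ bounded away from zero, use $K_B(t)\le\{\|\tilde f\|_\infty/f(t)\}^\nu$ and the bound $f(t)\ge ce^{-Ct^2}$ given by Jensen's inequality.

Now let $\nu>0$ and let $u$ be small. Since $\phi_{\varsigma^2}(y)$ decreases in $|y|$, Chebyshev's association inequality gives $\varsigma^2|\tilde f'(y)|\le(1+|y|)\tilde f(y)$. Thus $X=\log\{\tilde f(t-U)/\tilde f(t)\}$ satisfies $|X|\le C(1+|t|)|U|+CU^2$. Jensen's inequality and symmetrisation give
$$K_B(t)\le Ee^{(1+\nu)(X-EX)}\le E\cosh(3X)\le\tfrac12E\cosh\{C(1+|t|)U\}+\tfrac12Ee^{CU^2}.$$
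As $U$ is sub-Gaussian with variance parameter $Cu$, (A.6) follows.

For (A.7), it suffices to consider sequences along which $u$ and $t$ converge. By Lindeberg's bound, $\tilde f-\phi_{1-u}$, $\tilde f'-\phi_{1-u}'$ and $f-\phi$ tend to zero uniformly.

If $u$ has a positive limit, the central limit theorem replaces $U$ by $\sqrt u\,G$. The logarithm of the resulting Gaussian integral is the main term of (A.7).

If $u\to0$, put $Y=\tilde f(t-U)/f(t)-1$. This variable is bounded and centred. It satisfies $|Y|\le C(|U|+u)$ and $Y=(t+o(1))U+O(U^2+u)$. Hence
$$K_B(t)=1+\tfrac12\nu(1+\nu)EY^2+O(E|Y|^3)=1+\tfrac12\nu(1+\nu)ut^2+o(u),$$
which again agrees with (A.7).

### A.4 Sums over the observations

Suppose that $S\supseteq T$, $\|b\|_\infty\to0$ and $n^{-1}\sum_i|t_i-e_i|^m\to0$. Apply (A.3) and (A.7) to the bounded $t_i$, and (A.2) and (A.6) to the rest. Uniform integrability gives

$$\sum_i\log\frac{f(t_i)}{\phi(t_i)}=\frac{n\kappa h}{m!}\sum_jb_j^m+o(n\rho),\tag{A.8}$$

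and, for large $n$ and all $B$,

$$\sum_i\log K_B(t_i)\le\frac n2(\nu+3\nu^2)\,x_B.\tag{A.9}$$

For (A.9), note that the main term of (A.7) is affine in $t^2$. At $t^2=1$ it is at most $\nu x_B/2+\nu^2u$, because $\log(1+y)\ge y/(1+y)$. Finally, $u\le x_B$.

## B Derivation of Equations (3.3) and (3.4)

Here and in Appendix C we use moments of order close to one, a method that goes back to Kahane and Peyrière (1976). Imposing one constraint for each subset of coordinates is modelled on the random energy model of Bolthausen and Kistler (2006).

### B.1 Reduction to a grid

For $\theta=(\alpha,\beta,\sigma^2)$ and an ordered $k$-tuple $A$ of distinct noise covariates, let
$$\Lambda_\theta(A)=\prod_i\frac{\phi_{\sigma^2}(e_i-\mathbf w_i^T\alpha-\mathbf z_{iA}^T\beta)}{\phi(e_i)}.$$
Let $\bar\Lambda_\theta$ be the average over all such tuples. The maximum of $\Lambda_\theta(A)$ over $\theta$ is $s_A^{-n}$.

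Let $\Theta_k$ consist of the $\theta$ with all coordinates in $n^{-1/2}\mathbb Z$, $\|(\alpha,\beta)\|\le2/c_0$ and $c_0^2\le\sigma^2\le2$. A volume bound gives $|\Theta_k|\le n^C(Cn/k)^{k/2}=e^{o(n)}$, uniformly in $k\le\bar k$.

On the event (A.1), rounding $(\hat\alpha,\hat\beta)$ to the grid raises the sum of squares by at most $Ck$. Rounding $s_A^2$ upwards costs a further $O(1)$ in log-likelihood. Therefore

$$Q_k(x)\le C^kn^{-k/2}\sum_{\theta\in\Theta_k,\ \sigma^2\ge e^{-x}}\bar\Lambda_\theta.\tag{B.1}$$

Put $v=\sigma^2+\|\beta\|^2$, $b=\beta/\sqrt v$ and $t_i=(e_i-\mathbf w_i^T\alpha)/\sqrt v$. Then $1-\|b\|^2$ is bounded away from zero, and

$$F:=E\Lambda_\theta(A)=e^{-nD}\prod_i\frac{f(t_i)}{\phi(t_i)},\qquad D=\frac12\Big\{\log v+\frac{1+\|\alpha\|^2}{v}-1\Big\}.\tag{B.2}$$

On $\Theta_k$ we have $D\ge c\{\|\alpha\|^2+(v-1)^2\}$.

Let $\Lambda^B$ be the conditional expectation of $\Lambda_\theta(A)$ given the columns in the positions $B$. Independence of the rows gives

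$$E(\Lambda^B)^{1+\nu}=F^{1+\nu}\prod_iK_B(t_i).\tag{B.3}$$

Group the tuples in $\bar\Lambda_\theta$ by their entries in the positions $B$. There are at most $p^{|B|}$ groups, all of the same size. For $0<\gamma<1$, subadditivity of $y^\gamma$ and the conditional Jensen inequality within each group give

$$E\bar\Lambda_\theta^\gamma\le p^{(1-\gamma)|B|}\,E(\Lambda^B)^\gamma.\tag{B.4}$$

### B.2 Localisation

Fix $\omega>0$ and suppose that $\|\beta\|_\infty>\omega$. For a small constant $\xi<\omega$, take $B=\{j:|\beta_j|>\xi\}$, which has bounded size. Put
$$v'=v-\|\beta_B\|^2,\qquad d_i=e_i-\mathbf w_i^T\alpha-\sum_{j\in B}\beta_jz_{ij}.$$
Lindeberg's bound gives $\Lambda^B\le\prod_i\{\phi_{v'}(d_i)+C\xi\}/\phi(e_i)$.

We have $n^{-1}\sum_iEd_i^2\ge1+\omega^2$. Also $n^{-1}\sum_iE|d_i|^3\le C$, with $C$ independent of $\xi$. The function $\log\{1+C\xi/\phi_{v'}(y)\}$ is at most $C(1+y^2)$, and it tends to zero locally uniformly as $\xi\to0$. For small enough $\xi$, it follows that
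$$\frac1n\sum_iE\log\frac{\phi_{v'}(d_i)+C\xi}{\phi(e_i)}\le-\frac14\log(1+\omega^2)=:-3c_1.$$

Each logarithm varies in an interval of bounded length. Hoeffding's lemma therefore gives $E(\Lambda^B)^\gamma\le e^{-2c_1\gamma n}$ for a small fixed $\gamma$. By (B.4) and Markov's inequality,
$$P(\bar\Lambda_\theta>e^{-c_1n})\le e^{-c_1\gamma n+o(n)}.$$

Next suppose that $D>\omega$. By (A.2) and (B.2), $\log F\le-nD+Cn\|\beta\|_\infty$. If $\|\beta\|_\infty\le\omega/(2C)$, Markov's inequality gives a bound of the same form. Otherwise the preceding case applies with $\omega/(2C)$ in place of $\omega$.

Take a union bound over the $e^{o(n)}$ pairs $(k,\theta)$. With high probability, the points with $\max(\|\beta\|_\infty,D)>\omega$ contribute at most $e^{-\sqrt n}$ to (B.1), for every $k$. By a diagonal argument this remains true for some sequence $\omega_n\to0$. Call the remaining points *local*.

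At local points $F\le e^{o(n)}$. Markov's inequality, (B.1) and (A.1) now prove (3.3). If $S\supseteq T$, then (A.8) and (A.9) hold uniformly over the local points.

### B.3 The contribution of the local points

Fix a small $\nu\in(0,1/6]$, and put $\gamma=1-\nu$ and $L'=(1-3\nu)L$. In this subsection, $C$ does not depend on $\nu$.

Take a local point with $\sigma^2\ge e^{-x}$, and relabel so that $|b_1|\ge\dots\ge|b_k|$. Write $x_J=x_{\{1,\dots,J\}}$, with $x_0=0$, and set
$$V=\max_{0\le J\le k}(x_J-J/L')\ge0.$$
Use (B.3), (B.4) and (A.9) at the maximising $J$, with $-\nu$ in place of $\nu$. Since $\log p\le n/(2L)$, we get

$$E\bar\Lambda_\theta^\gamma\le F^\gamma e^{-\nu(1-3\nu)nV/2}\le F^\gamma e^{-\nu nV/4}.\tag{B.5}$$

We next bound $\rho$ in terms of $V$. Let $\mu_j$ be the integral of $e^{-t}$ over $[(j-1)/L',j/L']\cap[0,x_k]$. For every $J\le k$,
$$\sum_{j\le J}(b_j^2-\mu_j)=e^{-\min(J/L',\,x_k)}-e^{-x_J}\le V.$$
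By convexity,
$$|b_j|^m\le\mu_j^{m/2}+\frac m2|b_j|^{m-2}(b_j^2-\mu_j).$$
Sum over $j$. Apply Hölder's inequality to the first terms, and summation by parts to the second, using that $|b_j|$ decreases. This gives

$$\rho\le(L')^{1-m/2}\int_0^{x_k\wedge(k/L')}e^{-mt/2}\,dt+\frac m2\|b\|_\infty^{m-2}V.\tag{B.6}$$

Here $x_k=\log(v/\sigma^2)\le x+o(1)$, and $x>0$ is fixed. For large $n$, the upper limit of the integral thus exceeds $x\wedge(k/L)$ by at most $C\nu k/L$.

Put $I_k=L\Psi(x\wedge(k/L))/m$. We claim that

$$\log F\le-nD+(I_k+C\nu k)\log n+o(nV).\tag{B.7}$$

If $m$ is even and $\kappa h<0$, the sum in (A.8) is non-positive for large $n$, and the claim follows from (B.2). In all other cases $nL^{-m/2}=O(\log n)$. The sum in (A.8) is at most $n\rho\{\Gamma/m!+o(1)\}$, and
$$\{\Gamma/m!+o(1)\}\,nL^{-m/2}=\{\vartheta/m+o(1)\}\log n.$$
The claim then follows from (B.6).

We also have $L\|\beta\|^2\le2Lx_k\le4k+2LV$, and $L=o(n)$. The factor $e^{-\nu nV/4}$ in (B.5) absorbs both $2LV$ and $o(nV)$. For large $n$, therefore,
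$$E\bar\Lambda_\theta^\gamma\le e^{-nD/2-L\|\beta\|^2}\,n^{\gamma I_k+C\nu k}.$$

For fixed $\beta$, the sum of $e^{-nD/2}$ over the grid values of $(\alpha,\sigma^2)$ is bounded. The sum of $e^{-L\|\beta\|^2}$ over the grid is at most $(Cn/L)^{k/2}$. Let $Q_k^{\rm loc}$ be the local part of the right side of (B.1). Subadditivity gives
$$E(Q_k^{\rm loc})^\gamma\le C^kn^{-\gamma k/2}(n/L)^{k/2}\,n^{\gamma I_k+C\nu k}\le\big(L^{-k/2}n^{I_k}\big)^\gamma n^{C\nu k}.$$

Choose $\nu$ small in terms of $\eta$. Markov's inequality gives
$$P\big(Q_k^{\rm loc}>L^{-k/2}n^{I_k+\eta k}\big)\le n^{-\eta k/2}.$$
The sum of these probabilities over $k\ge1$ tends to zero. This proves (3.4). $\square$

## C Derivation of Equation (3.5)

The use of blocks and of exponentially decreasing coefficients comes from sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014).

The hypotheses give $k=O(L)$ and $\log p\ge n^{1/3+o(1)}$. Form $k$ disjoint blocks of $N_0=\lfloor N/k\rfloor$ noise covariates, so that $\log N_0\sim\log p$. The sets with one element in each block make up at least a fraction $(2e)^{-k}$ of all sets of size $k$.

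Fix a small $\eta>0$. Put $L'=(1+\eta)L$ and $\mu_j=e^{-(j-1)/L'}-e^{-j/L'}$. Choose $\iota\in\{-1,1\}$ with $\iota^m\kappa h=\Gamma$, and define the box
$$\mathcal B=\big\{b:(1-\eta)\sqrt{\mu_j}\le\iota b_j\le\sqrt{\mu_j},\ j=1,\dots,k\big\}.$$
Its volume is at least $(c_\eta/L)^{k/2}$. On $\mathcal B$ we have $\|b\|_\infty\to0$ and $1-\|b\|^2\ge e^{-k/L'}\ge c$.

Write $\Lambda_b$ for $\Lambda_\theta$ at $\theta=(0,b,1-\|b\|^2)$. Let $\tilde\Lambda_b$ be its average over the $N_0^k$ tuples whose $j$th entry lies in block $j$.

### C.1 Comparison with an integral

Maximising over $\sigma^2$ gives $\Lambda_b(A)\le(\|\mathbf e-\mathbf Z_Ab\|^2/n)^{-n/2}$. On the event (A.1),
$$\|\mathbf e-\mathbf Z_Ab\|^2/n\ge s_A^2+c_0^2\|b-\hat\beta\|^2.$$
Since $s_A\le1$ and $\|b-\hat\beta\|$ is bounded, it follows that $\Lambda_b(A)\le s_A^{-n}e^{-cn\|b-\hat\beta\|^2}$. Integrating over $b$ and averaging over $A$ gives

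$$Q_k\ge C^{-k}\int_{\mathcal B}\tilde\Lambda_b\,db.\tag{C.1}$$

### C.2 The mean of the integrand

On $\mathcal B$,
$$\rho\ge(1-\eta)^m(1-o(1))\,(L')^{1-m/2}\int_0^{k/L'}e^{-mt/2}\,dt.$$
By (A.8) and the choice of $\iota$, the mean $F=E\tilde\Lambda_b$ satisfies

$$\log F\ge\{L\Psi(k/L)/m-C\eta k\}\log n,\tag{C.2}$$

uniformly on $\mathcal B$, with $C$ independent of $\eta$.

### C.3 Concentration of the integrand

Take $\nu=\eta/6$ and fix one tuple $A_0$. A fraction at most $N_0^{-|B|}$ of the tuples agree with $A_0$ exactly in the positions $B$. Hence
$$E(\tilde\Lambda_b\mid\mathbf Z_{A_0})\le\sum_BN_0^{-|B|}\Lambda^B.$$
Symmetry, the conditional Jensen inequality and subadditivity of $y^\nu$ give
$$E\tilde\Lambda_b^{1+\nu}=E\{\Lambda_b(A_0)\tilde\Lambda_b^\nu\}\le\sum_BN_0^{-\nu|B|}E(\Lambda^B)^{1+\nu}.$$

Because the $\mu_j$ decrease,
$$x_B\le\frac{|B|}{L'}\le\frac{2|B|\log p}{(1+\eta)n}.$$
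Since $1+3\nu<1+\eta$, equations (B.3) and (A.9) yield, uniformly on $\mathcal B$,
$$E(\tilde\Lambda_b/F)^{1+\nu}\le\sum_Bp^{-c_\eta|B|}=(1+p^{-c_\eta})^k\to1.$$

The function $y^{1+\nu}-1-(1+\nu)(y-1)$ is non-negative on $[0,\infty)$ and bounded away from zero on $[0,1/2]$. As $\tilde\Lambda_b/F$ has mean one, it follows that $\sup_{b\in\mathcal B}P(\tilde\Lambda_b<F/2)\to0$.

By Fubini's theorem and Markov's inequality, with high probability $\tilde\Lambda_b\ge F/2$ on at least half the volume of $\mathcal B$. Combining this with (C.1) and (C.2),
$$Q_k\ge c_\eta^k\,L^{-k/2}\,n^{L\Psi(k/L)/m-C\eta k}.$$
Since $\eta$ is arbitrary, (3.5) follows. $\square$
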